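# High Relative Accuracy for Singular Values Determined by the Matrix Entries, and a Barrier for Triangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study whether the singular values of a triangular matrix can be computed to high relative accuracy in finite precision.

Suppose that relative changes of size $1/\kappa$ in the entries of a real nonsingular matrix of order $n$ move every singular value by a relative amount of at most $1/(2n)$. We give a deterministic algorithm that computes all singular values with relative error $O(n^{10}\kappa u)$, provided this quantity is small, where $u$ is the unit roundoff. It runs in working precision and assumes no sparsity, sign pattern or grading. Its operation count is $O(n^6)$ up to logarithmic factors, and depends only doubly logarithmically on the spread of the singular values.

Without the hypothesis the problem changes character at the second superdiagonal. When exponents are unbounded and written in binary, estimating the smallest singular value of a triangular matrix with two superdiagonals to within a factor of two is polynomial-time equivalent to evaluating every arithmetic formula to high relative accuracy. A deterministic polynomial-time algorithm would derandomise identity testing for formulas.

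## 1 Introduction

Demmel and Kahan [11] showed that the entries of a bidiagonal matrix determine its singular values to high relative accuracy, and that this accuracy is attainable in floating-point arithmetic. Chandrasekaran and Ipsen [6] extended the Golub–Kahan iteration to triangular matrices by means of the factorisations

$${R^{(i)}}^T=Q^{(i+1)}R^{(i+1)}.$$

In their Section 5.3 they left open whether any implementation can guarantee high relative accuracy for triangular matrices.

Later work has proceeded class by class. There are accurate algorithms for scaled diagonally dominant matrices [2], for matrices that are well conditioned after a one-sided scaling [12], and for acyclic matrices [9]. The most general approach, due to Demmel, Gu, Eisenstat, Slapničar, Veselić and Drmač [10], starts from an accurate rank-revealing decomposition, whose computability must be established for each class. See [14] for a survey. Some restriction is unavoidable in the traditional model of rounding [8].

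We show that it suffices to assume that the entries determine the singular values. Section 2 gives three small matrices with this property on which familiar methods lose every digit. One of them defeats the iteration above, and one defeats pivoted QR followed by Householder bidiagonalisation [13].

In Section 3 we prove that if the singular values of $A$ are well determined, then the matrices

$$\begin{pmatrix}sI&A\\A^T&-sI\end{pmatrix}$$

become well conditioned after a diagonal scaling that depends on $s$. The proof uses a theorem of Rump [17] and the scaling of Bauer [3]. In Section 4 we find such a scaling in working precision, although the matrices met on the way may be numerically singular. This yields the main result, Theorem 4.4.1.

Section 5 treats the entries as exact data, in Demmel's long exponent model [7]. Using a construction of Bringmann, Ikenmeyer and Zuiddam [5], we show that two superdiagonals already contain the whole problem of accurate formula evaluation. Section 6 summarises the results and their limitations.

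**Notation**

The norm $\|\cdot\|$ is the two-norm, $\rho(\cdot)$ is the spectral radius, and $e_i$ is a column of the identity. Singular values are ordered $\sigma_1\ge\dots\ge\sigma_n$. Absolute values and inequalities between matrices are entrywise, and logarithms are to base two.

Arithmetic is binary, without overflow or underflow. Each operation, including the square root, has relative error at most $u$. Exponents can be read off, and scaling by a power of two is exact.

## 2 Three Examples

In each example the entries determine all singular values to high relative accuracy, uniformly as $\epsilon\to0$.

### 2.1 The Triangular Iteration

Let

$$R^{(0)}=\begin{pmatrix}\epsilon&0&\epsilon\\&\epsilon&1\\&&1\end{pmatrix},\qquad\text{so that}\qquad R^{(1)}=\frac1{\sqrt2}\begin{pmatrix}0&1&1\\&1&1\\&&0\end{pmatrix}+O(\epsilon).$$

The matrix $R^{(0)}$ is a well-conditioned matrix times $\operatorname{diag}(\epsilon,\epsilon,1)$, so $\sigma_2$ has order $\epsilon$. If $\epsilon\ll u$, a relative change $u$ in the $(1,3)$ entry of $R^{(1)}$ raises $\sigma_2$ to order $u$. Thus even full relative accuracy in every entry of the iterates is insufficient.

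### 2.2 Preprocessing by Pivoted QR

Pivoting repairs the previous example. Drmač [13] reports that pivoted QR followed by the standard bidiagonal method can reach the accuracy of Jacobi's method. This cannot be guaranteed. Let $\epsilon\le u/16$ be a power of two and

$$R=\begin{pmatrix}2&0&\epsilon^2&\epsilon^2\\&1&0&0\\&&\epsilon&0\\&&&\epsilon\end{pmatrix}.$$

This matrix is its own pivoted QR factor. It is nearly the identity after row or column scaling, and it has two singular values close to $\epsilon$.

Round each operation to nearest. Form the reflector that maps $x$ to $\beta e_1$ in the usual way, as $I-\tau ww^T$ with $w_1=1$ and $\tau=(\beta-x_1)/\beta$. The first right reflector has $\tau=1$ and $w=(1,c,c)^T$, where $|c|\approx1/\sqrt2$. It turns the trailing block into

$$\begin{pmatrix}0&-c&-c\\-\epsilon c&*&*\\-\epsilon c&*&*\end{pmatrix},\qquad |*|\le\epsilon .$$

The next left reflector has $\tau=1$ and $w=(1,c',c')^T$, where $|c'|\approx1/\sqrt2$. The inner products of $w$ with the last two columns round to $-c$, and both columns become $(0,\mathrm{fl}(cc'),\mathrm{fl}(cc'))^T$. The stored matrix now has a decoupled singular block that does not depend on $\epsilon$. One small singular value is lost.

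### 2.3 Elimination with Complete Pivoting

The matrix

$$\begin{pmatrix}2&1&1\\1&\epsilon&0\\1&0&\epsilon\end{pmatrix}$$

has two singular values of order one. Its determinant $2\epsilon^2-\epsilon-\epsilon$ involves no significant cancellation, so the third is well determined too. Complete pivoting, the standard route to a rank-revealing decomposition, forms the Schur complement $\epsilon I-\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. For $\epsilon\ll u$ this rounds to a singular matrix.

## 3 Well-Determined Singular Values and Scaling

### 3.1 The Hypothesis

Let $A$ be real of order $n$, let $\kappa\ge1$, and let $\theta$ be a power of two. Our hypothesis is

$$|\sigma_k(M)-\sigma_k(A)|\le\frac{\max\{\sigma_k(A),\theta\}}{2n}\quad\text{for all }k,\text{ whenever }\ |M-A|\le\frac{|A|}{\kappa}.\tag{D}$$

If $\theta\le\sigma_n(A)$, this is a purely relative condition. A larger $\theta$ allows the singular values below $\theta$ to be poorly determined.

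Throughout this section we assume (D) and fix $s\ge\theta$. Put $N=2n$ and

$$K(M)=\begin{pmatrix}sI&M\\M^T&-sI\end{pmatrix},\qquad F(M)=sK(M)^{-1},\qquad K=K(A).$$

A *scaling* of $K$ is a matrix $D_1KD_2$ with positive diagonal $D_1,D_2$. Let $\mu$ be a power of two with

$$300N^4\kappa\le\mu\le600N^4\kappa .$$

### 3.2 Sensitivity of the Inverse

We have $K(M)^2=\operatorname{diag}(s^2I+MM^T,\ s^2I+M^TM)$. Hence $G=K(M)^{-1}$ exists and has diagonal blocks $s(s^2I+MM^T)^{-1}$ and $-s(s^2I+M^TM)^{-1}$. In particular,

$$|g_{ii}|=s\|Ge_i\|^2,\qquad 1\le i\le N.\tag{1}$$

Also $|\det K(M)|=\prod_k(s^2+\sigma_k(M)^2)$. When $|M-A|\le|A|/\kappa$, each number $(s^2+\sigma_k^2)^{1/2}$ differs from its value at $A$ by a relative amount of at most $1/(2n)$. Therefore

$$\tfrac14\le|\det K(M)/\det K|\le4.\tag{2}$$

Now let $|M-A|\le|A|/(2\kappa)$. Fix $i,j\le n$, and put $j'=n+j$ and $b=|a_{ij}|/(2\kappa)$. Adding $b$ to $m_{ij}$ changes $K(M)$ by a matrix of rank at most two. Since $g_{ii}>0>g_{j'j'}$,

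$$\frac{\det K(M+be_ie_j^T)}{\det K(M)}=(1+bg_{ij'})^2+b^2|g_{ii}g_{j'j'}| .$$

By (2) the left side is at most 16. The two terms on the right cannot cancel, so (1) gives

$$|a_{ij}|\;s\,\|Ge_i\|\,\|Ge_{j'}\|\le8\kappa .$$

The derivative of $F$ with respect to $m_{ij}$ is $-sG(e_ie_{j'}^T+e_{j'}e_i^T)G$. Consequently

$$|a_{ij}|\left\|\frac{\partial F}{\partial m_{ij}}(M)\right\|\le16\kappa\qquad\text{whenever }|M-A|\le\frac{|A|}{2\kappa}.\tag{3}$$

### 3.3 Existence of a Good Scaling

Put $t=1/(100n^2\kappa)$. We claim that every real $K'$ with $|K'-K|\le t|K|$ is nonsingular, whether or not it is symmetric.

Rescale the rows of $K'$ to restore the diagonal entries $\pm s$. The result is

$$\begin{pmatrix}sI&M_1\\M_2^T&-sI\end{pmatrix},\qquad |M_1-A|\le3t|A|,\quad|M_2-A|\le3t|A| .$$

Suppose it has a null vector $\xi=(p,q)\ne0$, so that $sp=-M_1q$ and $sq=M_2^Tp$. Then

$$K(M_1)\begin{pmatrix}0\\-q\end{pmatrix}=s\xi=K(M_2)\begin{pmatrix}p\\0\end{pmatrix},$$

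and hence $(F(M_2)-F(M_1))\xi=\xi$. But integrating (3) along the segment from $M_1$ to $M_2$ gives

$$\|F(M_2)-F(M_1)\|\le n^2\cdot6t\cdot16\kappa<1 .$$

This contradiction proves the claim.

Rump's theorem [17] states that for every real nonsingular $K$ of order $N$ there is a singular $K'$ with

$$|K'-K|\le\frac{(3+2\sqrt2)N}{\rho(|K^{-1}||K|)}\,|K| .$$

It follows that $\rho=\rho(|K^{-1}||K|)\le150N^3\kappa$.

We now use Bauer's construction [3]. Let $x$ be the result of applying $(I-|K^{-1}||K|/(2\rho))^{-1}$ to the vector of ones. Then $x>0$ and $|K^{-1}||K|x\le2\rho x$. The matrix $\operatorname{diag}(|K|x)^{-1}K\operatorname{diag}(x)$ has infinity-norm one, and its inverse has infinity-norm at most $2\rho$. Multiplying it by $2\rho\sqrt N$ gives the following result.

**Theorem 3.3.1** *If $A$ satisfies* (D) *and $s\ge\theta$, then $K$ has a scaling $B^*$ whose entries have modulus at most $\mu$ and for which $\|(B^*)^{-1}\|\le1$.*

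### 3.4 Locating a Good Scaling

The scaling just constructed depends on $K^{-1}$, which is what we want to compute. We can come within a controlled distance of a good scaling by solving an assignment problem, a device used by Olschowka and Neumaier [16].

Give each nonzero entry of $K$ the weight $\lceil\log|k_{ij}|\rceil$. In $O(N^3)$ integer operations, the Hungarian method finds integers $\alpha_i,\beta_j$ such that $\alpha_i+\beta_j$ is at least the weight of $(i,j)$, with equality on a perfect matching. Define

$$b^0_{ij}=\mu\,2^{-\alpha_i-\beta_j}k_{ij}.$$

All entries of $B^0$ have modulus at most $\mu$, and those on the matching exceed $\mu/2$. For the analysis, permute the columns of all scalings so that the matching is the diagonal.

Write $b^0_{ij}=2^{c_j-r_i}b^*_{ij}$. The diagonal entries show that $c_i-r_i\ge-1$. Since $|\det B^*|\ge1$ and $|\det B^0|\le(N\mu)^N$, we have $\sum_i(c_i-r_i)\le N\log(N\mu)$. Thus

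$$\sum_i|c_i-r_i|\le Ng,\qquad g=\log(4N^2\mu).$$

Consider the $N$ real intervals with endpoints $r_i$ and $c_i$. The gaps of length greater than $g$ in their union divide the indices into groups, which we order from left to right. If the group of $i$ precedes that of $j$, then $c_j-r_i\ge g$, and so

$$|b^*_{ij}|\le\mu2^{-g}=\frac1{4N^2}.\tag{4}$$

Deleting these entries leaves a block lower triangular matrix $T$ with $\|T-B^*\|\le1/(4N)$. Hence $\|T^{-1}\|\le4/3$.

Now slide the groups to the left until every long gap has length exactly $g$. This gives $r_i'=r_i-h_i$ and $c_i'=c_i-h_i$, where $h_i$ is constant on each group and increases from group to group. All the $r_i'$ and $c_i'$ lie in an interval of length $\Lambda=2Ng$. After a common translation they lie in $[-\Lambda,0]$. Define

$$b'_{ij}=2^{r_i'-c_j'}b^0_{ij}=2^{h_j-h_i}b^*_{ij}.$$

The entries of $B'$ above the block diagonal still satisfy (4). The remaining part $T'$ arises from $T$ by a diagonal similarity that enlarges no entry of a block lower triangular matrix. Applying this observation to $T$ and to $T^{-1}$ gives $|b_{ij}'|\le\mu$ and

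$$\|T'^{-1}\|\le\|T^{-1}\|_F\le\tfrac43\sqrt N.$$

Since $\|B'-T'\|\le1/(4N)$, we obtain $\|B'^{-1}\|\le2\sqrt N$. Taking $p_i=2^{-r_i'}$ and $q_j=2^{c_j'}$ proves the next theorem.

**Theorem 3.4.1** *If $A$ satisfies* (D) *and $s\ge\theta$, then $B^0=PB'Q$, where $P$ and $Q$ are diagonal and*

$$|b'_{ij}|\le\mu,\qquad\|B'^{-1}\|\le2\sqrt N,\qquad 1\le p_i\le2^{\Lambda},\qquad2^{-\Lambda}\le q_j\le1,$$

*with $\Lambda=2N\log(4N^2\mu)$.*

## 4 The Algorithm

From now on the entries of $A$ are floating-point numbers, $s\ge\theta$ is a power of two, and $n^{10}\kappa u$ is below a sufficiently small absolute constant.

We need the standard error bound for Householder QR [15, Chapter 19]. If the entries of $B$ have modulus at most $2\mu$, then the computed solution of $Bz=e_l$ satisfies

$$(B+\Delta)z=e_l,\qquad\|\Delta\|=O(N^3\mu u).\tag{5}$$

If the computed triangular factor has a zero on its diagonal, back substitution from the first such zero yields $z\ne0$ with $(B+\Delta)z=0$ and the same bound on $\Delta$. By the assumption on $u$ we may take $\|\Delta\|\le1/(16N^{3/2})$.

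### 4.1 Finding the Scaling

The matrix $B^0$ may still be far too ill conditioned to invert. We use failed inversions only to identify a column that is too small. Start from $B=B^0$ and repeat the first applicable rule below.

1. If some $|b_{ij}|\ge2\mu$, halve row $i$.
2. Solve $Bz=e_l$ for all $l$. If this produces a null vector $z$, or a solution with $\|z\|_\infty\ge8\sqrt N$, choose $j$ with $|z_j|=\|z\|_\infty$ and double column $j$.
3. Otherwise stop.

Report failure if more than $2N\Lambda$ halvings and doublings occur. All scalings are exact, so no error passes from one round to the next.

*Under* (D) *there is no failure.* Keep $B'$ from Theorem 3.4.1 fixed and write the current matrix as $B=PB'Q$. We show that the inequalities $p_i\ge1$ and $q_j\le1$ persist.

In Rule 1 we have $2\mu\le p_i\mu q_j\le p_i\mu$. So $p_i\ge2$ before it is halved.

In Rule 2, equation (5) gives $\|Bz\|\le|z_j|/(8\sqrt N)+\sqrt N\|\Delta\||z_j|$. Therefore

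$$q_j|z_j|\le\|Qz\|=\|B'^{-1}P^{-1}Bz\|\le2\sqrt N\,\|Bz\|\le\tfrac12|z_j| .$$

So $q_j\le1/2$ before it is doubled.

The quantity $\sum_i\log p_i-\sum_j\log q_j$ is therefore nonnegative throughout. It starts at no more than $2N\Lambda$ and drops by one in every round. This proves the claim.

*If the loop stops, $B$ is well conditioned, whether or not* (D) *holds.* Its entries have modulus below $2\mu$. The matrix $X$ of computed solutions has $\|X\|_F\le8N^{3/2}$, and (5) gives $\|BX-I\|_F\le1/2$. Hence

$$\|B^{-1}\|\le16N^{3/2}.\tag{6}$$

In every case the loop costs $O(n^5\log(2n\kappa))$ operations.

### 4.2 Computing the Inverse

Suppose the loop has stopped with $B=D_1KD_2$. Let $W$ be diagonal, where $w_i$ is the largest power of two not exceeding $((D_1)_{ii}(D_2)_{ii})^{1/2}$. Put $C=WKW$. Since $K$ and $K^{-1}$ are symmetric, (6) gives

$$|c_{ij}|\le|b_{ij}b_{ji}|^{1/2}\le2\mu,\qquad|(C^{-1})_{ij}|\le2\,|(B^{-1})_{ij}(B^{-1})_{ji}|^{1/2}\le32N^{3/2}.$$

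We compute $F(A)=sWC^{-1}W$ by solving with $C$, one column at a time. By (5), the error in column $l$ is

$$-s\,WC^{-1}\,\Delta(I+C^{-1}\Delta)^{-1}\,C^{-1}We_l,$$

where $\|C^{-1}\Delta\|\le1/2$.

Undoing a scaling usually destroys an error bound. Here identity (1) prevents this. With $G=K^{-1}$ we have $WC^{-1}=GW^{-1}$, and

$$s\|WC^{-1}\|_F^2=\sum_i\frac{s\|Ge_i\|^2}{w_i^2}=\sum_i\frac{|g_{ii}|}{w_i^2}=\sum_i|(C^{-1})_{ii}|\le32N^{5/2}.$$

Each column therefore has error at most $64N^{5/2}\|\Delta\|$. The computed matrix $\hat F$ satisfies

$$\|\hat F-F(A)\|=O(N^6\mu u)=O(n^{10}\kappa u).\tag{7}$$

### 4.3 Extracting the Singular Values

The leading block of $F(A)$ is $s^2(s^2I+AA^T)^{-1}$. Its $k$th smallest eigenvalue is

$$\nu_k(s)=\frac{s^2}{s^2+\sigma_k^2}.$$

Symmetrise the computed block, reduce it to tridiagonal form, and apply bisection. By (7) and Weyl's inequality, this gives $\nu_k(s)$ with absolute error $O(n^{10}\kappa u)$, at a cost of $O(n^3+n\log(1/u))$ operations. For the search below, estimates $\hat\nu_k$ with error $1/20$ suffice.

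If $\hat\nu_k(\theta)>1/2$, then $\sigma_k<2\theta$, and we report this. Otherwise note that $\hat\nu_k(s)>1/2$ for $s\ge2\|A\|_F$. Bisection on the exponent of $s$ finds a power of two $s\ge\theta$ with

$$\hat\nu_k(s)\le\tfrac12<\hat\nu_k(2s).$$

It takes $O(\log\log(4+\|A\|_F/\theta))$ evaluations and does not require $\hat\nu_k$ to be monotone.

At this $s$ we have $0.9\le\sigma_k/s\le2.3$. In that range the formula $\sigma_k=s(1/\nu_k(s)-1)^{1/2}$ turns a small absolute error in $\nu_k(s)$ into a relative error of the same order in $\sigma_k$. One evaluation to full accuracy completes the computation.

### 4.4 The Main Result

Sections 4.1–4.3 together prove the following theorem.

**Theorem 4.4.1** *There is an absolute constant $c$ with the following property. Let $A$ be a real floating-point matrix of order $n$, let $\theta$ be a power of two, and let $\kappa\ge1$ satisfy $cn^{10}\kappa u\le1$. The deterministic algorithm above ends after*

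$$O\!\left(n^6\log(2n\kappa)\,\log\log\!\left(4+\frac{\|A\|_F}{\theta}\right)+n^2\log\frac1u\right)$$

*operations on working-precision numbers and their exponents.*

1. *If $A$ satisfies* (D)*, the algorithm does not report failure.*
2. *Unless it reports failure, it either correctly reports $\sigma_k<2\theta$ or returns $\hat\sigma_k$ with*
$$|\hat\sigma_k-\sigma_k|\le c\,n^{10}\kappa u\,\sigma_k,$$
*for each $k$. This holds whether or not $A$ satisfies* (D)*.*

### 4.5 Consequences

For a nonsingular triangular matrix $R$ we have $\sigma_n\ge\prod_i|r_{ii}|/\|R\|_F^{n-1}$. If $\theta$ is at most half this bound and (D) holds, all singular values are computed to high relative accuracy.

The theorem converts entrywise perturbation bounds into algorithms. Suppose $A$ is nonsingular, $\gamma\ge1$, and

$$|M-A|\le t|A|\quad\Longrightarrow\quad|\sigma_k(M)-\sigma_k(A)|\le\gamma t\,\sigma_k(A)\quad\text{for all }k,$$

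for $t\le1/(2n\gamma)$. Then (D) holds for every $\theta$ with $\kappa=2n\gamma$, and the relative error is $O(n^{11}\gamma u)$ whenever this is small. Up to a polynomial in $n$, this is the bound for merely rounding the entries. It covers bidiagonal matrices, acyclic matrices, one-sided scalings of well-conditioned matrices, and all three examples of Section 2. The algorithm need not be told which case applies.

Nor must $\kappa$ be known. By the second part of the theorem, one can try $\kappa=1,2,4,\dots$, as far as the precision permits, and accept the first run that does not fail.

## 5 Triangular Matrices with Two Superdiagonals

### 5.1 Exact Data

We now drop (D). A floating-point number is $m2^e$, with the integers $m$ and $e$ written in binary, and an algorithm may use any precision it likes. This is the long exponent model of Demmel [7], who conjectured that even testing a matrix for singularity is hard in it. Bidiagonal singular values can be computed to high relative accuracy in polynomial time in this model, by bisection [11, 9].

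A *formula* is an expression built from floating-point numbers with $+$ and $\times$. We compare three problems, in which $p$ is given in unary.

- **(A)** Given a unit upper triangular matrix with two superdiagonals, whose entries are $0$ or $\pm2^e$, find its smallest singular value to within a factor of two.
- **(B)** For a fixed $b\ge2$, given an upper triangular matrix with $b$ superdiagonals, find all its singular values with relative error $2^{-p}$.
- **(C)** Given a formula, find its value with relative error $2^{-p}$.

Problem (A) is a special case of (B). We reduce (C) to (A), and then (B) to (C).

### 5.2 From Formulas to Products

Expand each constant into a sum of numbers $\pm2^e$. By Brent's theorem [4], the formula can be rebalanced in polynomial time so that its depth $d$ is logarithmic in its size. Choose an integer $L\ge2$, of polynomial bit length, such that the value of every subformula is an integer multiple of $2^{-L}$ and has modulus at most $2^L$.

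A *word* is a product of matrices

$$T(a,b)=\begin{pmatrix}a&b\\1&0\end{pmatrix},\qquad a,b\in\{0\}\cup\{\pm2^e\}.$$

With $J=T(0,1)$, the following are words when $a$ is of this form:

$$U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix}=T(a,1)J,\quad V(a)=\begin{pmatrix}1&0\\a&1\end{pmatrix}=JT(a,1),\quad S(a)=\begin{pmatrix}a&0\\0&1\end{pmatrix}=T(0,a)J .$$

For each subformula with value $f$, and each power of two $\eta\le1$, we construct a word within $\eta$ of $U(f)$. The construction is a numerical version of the one in [5], where the small parameter is a formal variable.

Leaves are represented exactly. Sums and changes of sign use

$$U(f+g)=U(f)U(g),\qquad U(-f)=S(-1)U(f)S(-1).$$

For squares, direct multiplication gives

$$U(f)V(\delta)U(-f)V(-\delta)=\begin{pmatrix}1+\delta f+\delta^2f^2&-\delta f^2\\\delta^2f&1-\delta f\end{pmatrix}.$$

Multiply this by $S(a)$ on the left and $S(1/a)$ on the right, where $a=\mp1/(2\delta)$. For a power of two $\delta\le1$, the result is within $5\delta(1+|f|)^2$ of $U(\pm f^2/2)$. Products then follow from

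$$U(fg)=U\big((f+g)^2/2\big)\,U(-f^2/2)\,U(-g^2/2).$$

Take $\delta$ to be a sufficiently large fixed power of $\eta2^{-L}$. Then each operation is represented to within $\eta/2$ by a bounded number of factors, each of norm $(2^L/\eta)^{O(1)}$. At most eight of these factors are $U(f)$ or $U(g)$, and the others are words of length two. Replacing $U(f)$ and $U(g)$ by words of accuracy $(\eta2^{-L})^{C}$ adds an error of at most $\eta/2$, if the absolute constant $C$ is large enough.

By induction, the final word has length $2^{O(d)}$, and its exponents have modulus at most $2^{O(d)}(L+\log(1/\eta))$. For $\eta=2^{-L-5}$ it can be written down in polynomial time.

### 5.3 From Products to Singular Values

Let $T(a_1,b_1)\cdots T(a_m,b_m)$ be this word, and let $f$ be the value of the whole formula. Define a unit upper triangular matrix $R$ of order $m+2$ by

$$r_{i,i+1}=-a_i,\qquad r_{i,i+2}=-b_i\qquad(1\le i\le m),$$

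with all other off-diagonal entries zero. The solution of $Rx=e_{m+2}$ satisfies

$$\begin{pmatrix}x_i\\x_{i+1}\end{pmatrix}=T(a_i,b_i)\begin{pmatrix}x_{i+1}\\x_{i+2}\end{pmatrix},\qquad\begin{pmatrix}x_{m+1}\\x_{m+2}\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}.$$

So the upper right entry of $R^{-1}$ is within $\eta$ of $f$.

Every entry of $R^{-1}$ has modulus at most $Z=(2\max|r_{ij}|)^{m+1}$. Choose a power of two $H\ge(m+2)Z/\eta$ and put

$$R_H=DRD^{-1},\qquad D=\operatorname{diag}(H,1,\dots,1,1/H).$$

This is an input for (A) of polynomial length. The similarity multiplies the upper right entry of the inverse by $H^2$, and every other entry by at most $H$. Hence

$$\left|\frac1{H^2\sigma_{\min}(R_H)}-|f|\right|\le2\eta=2^{-L-4}.$$

Either $f=0$ or $|f|\ge2^{-L}$. A solution of (A) distinguishes these cases, and in the second it gives a number $w$ within a factor of three of $|f|$.

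To obtain the sign and further digits, apply the same procedure to the formulas $f-y$ for $y=jw/128$ and integers $|j|\le384$. One of them has modulus at most $w/256$. The one with the smallest estimate therefore satisfies

$$|f-y|\le9w/256<|f|/8.$$

Replace $f$ by $f-y$ and repeat $p+2$ times, stopping if the remainder is zero. The numbers $y$ decrease geometrically in modulus. Adding them in precision $O(p)$ gives the original $f$ with relative error $2^{-p}$. This reduces (C) to (A).

### 5.4 The Converse

Let $R$ have order $n$ and $b$ superdiagonals. If no leading principal minor of $R^TR-\lambda^2I$ vanishes, their signs give the number of singular values below $\lambda$. At most $n^2$ positive values of $\lambda$ make a minor vanish, so one of any $n^2+1$ trial points is usable.

Each minor has a formula of polynomial size. Indeed, expand it row by row, recording which of the columns within distance $b$ of the current row have been used. This writes the minor as an entry of a product of at most $n$ matrices whose order depends only on $b$. Multiplying them in a balanced tree gives a formula of depth $O(\log n)$. So (C) provides the signs.

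The coefficients of the characteristic polynomial of $R^TR$ are integer multiples of a known power of two. Hence the nonzero singular values lie in an interval $[2^{-L'},2^{L'}]$, where $L'$ has polynomial bit length. Bisection, first on the exponent and then on the digits, solves (B). We have proved the following theorem.

**Theorem 5.4.1** *In the long exponent model, Problems* (A)*,* (B) *and* (C) *are equivalent under deterministic polynomial-time Turing reductions.*

### 5.5 Consequences

Consider a formula of bit length $S$ in variables $x_1,x_2,\dots$ with integer constants. The polynomial it computes has degree at most $S$ and coefficients of modulus at most $2^S$. It is the zero polynomial exactly when it vanishes at

$$x_i=2^{(S+2)(S+1)^{i-1}}.$$

This is Kronecker's substitution, used in the same way in [1]. These numbers have polynomial length as floating-point numbers.

A deterministic polynomial-time algorithm for (A) would therefore put identity testing for arithmetic formulas in P. By the theorem of Kabanets and Impagliazzo [18], it would follow that either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size.

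On the other hand, Theorem 4.4.1 solves (B) in polynomial time for nonsingular matrices that satisfy the purely relative form of (D) with $\log\kappa$ polynomially bounded, and it needs no restriction on the bandwidth. Any hard instances must thus be extremely sensitive to their entries.

## 6 Summary

The question of high relative accuracy for triangular matrices has an answer in three parts.

- The unpivoted triangular iteration cannot guarantee it, and neither can pivoted QR followed by Householder bidiagonalisation.
- If the entries determine the singular values in the sense of (D), one deterministic algorithm attains the corresponding accuracy in working precision, up to a polynomial in $n$. This holds for all real square matrices.
- For exact data with unbounded exponents, two superdiagonals are as hard as the accurate evaluation of arbitrary formulas.

These results have limits. The algorithm is far too expensive to replace existing methods where those apply, and we have not tested it numerically. Hypothesis (D) concerns all singular values above $\theta$ together, so we do not prove that each one is computed according to its own condition number. Section 5 gives an equivalence and a barrier to deterministic algorithms. It proves neither NP-hardness nor an unconditional lower bound. Whether the guarantee of Theorem 4.4.1 can be had in about $n^3$ operations remains open.
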